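# Federated Evaluation of Classifiers with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated protocols evaluate a binary classifier from noisy histograms. With $k$ classes, estimating one histogram per class takes about $k$ clients under secure aggregation, $k/\epsilon$ under distributed differential privacy, and $k^2/\epsilon^2$ under local differential privacy. We determine how much of this cost is necessary. We assume i.i.d. clients who each report once, class frequencies within a constant factor of uniform, a fixed $\epsilon\le1$, and a fixed target error outside a countable set. For every metric that depends continuously and symmetrically on per-class statistics, one integer governs all three models: the degree $d$ of the moments that determine the metric to the target error. For $d\ge2$, the optimal numbers of clients are
$$k^{1-1/d},\qquad (k/\epsilon)^{1-1/(2d-1)},\qquad k^{2-1/(d-1)}/\epsilon^2 .$$
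The first two are tight up to constants, and the third up to a factor $(\log k)^{1/(d-1)}$. One round attains these bounds, and the lower bounds allow any number of adaptive rounds. The distributed lower bound assumes $\delta\le k^{-1/2}$ and that privacy survives when only a $1/(2d)$ fraction of a cohort is honest. We apply the results to macro-averaged precision, recall, F1 and ROC AUC, and to calibration error.

## 1 Introduction

Many classifiers that run on personal devices choose among thousands of labels, such as words, products or places. Overall accuracy can hide poor performance on many of these labels. It is therefore usual to compute a metric for each class and average the results. When labels stay on the devices, this average is hard to obtain: each class has few examples, and privacy noise swamps its counts.

**Federated evaluation** of binary classifiers was studied by Cormode and Markov (2022). They reduce precision, recall, AUC and calibration to score histograms, and bound the error in three privacy models. Further work treats AUC and pairwise statistics (Bell et al., 2020; Ghazi et al., 2023), ROC curves (Xu and Cormode, 2025), and the correct aggregation of macro-averages across clients (Stricker et al., 2026). Cormode and Markov close by asking about multi-class classifiers. They suggest one histogram per class when classes are few, and call for new summaries otherwise. We take up this question for evaluation. An average over classes is a single number, so it might be estimated well before any individual class can be.

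**The three privacy models** are secure aggregation without noise (Federated), secure aggregation with noise contributed by the clients (DistDP), and local differential privacy (LocalDP). Estimating every class to constant relative error takes on the order of $k$, $k/\epsilon$ and $k^2/\epsilon^2$ clients, respectively.

**Our contributions** are a summary that improves on each of these costs by a power of $k$, and proofs that these powers are optimal under the assumptions of Section 2. For example, suppose class frequencies are within a factor 2 of uniform and we want macro-recall to within $0.05$. Then the optimal exponents of $k$ are $2/3$, $4/5$ and $3/2$. For error $0.01$ they are $4/5$, $8/9$ and $7/4$.

Two parts of this picture have close precedents.

- Without privacy, the exponent $1-1/d$ is familiar from power sums (Acharya et al., 2017), and lower bounds by moment matching are standard (Valiant, 2011; Cai and Low, 2011; Wu and Yang, 2016). We include this case for comparison.
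- At $d=2$, our three bounds have the form of the known bounds for uniformity testing. These hold without privacy (Paninski, 2008), under pan-privacy and robust shuffling, with lower bounds for $\delta=0$ (Amin et al., 2020; Balcer et al., 2021), and under local privacy (Acharya et al., 2019; Amin et al., 2020).

Butucea and Issartel (2021) study locally private power sums, and Issartel (2026) gives general lower bounds with applications to entropy and power sums. We know of no earlier work that identifies the exponents for $d\ge3$ in either private model.

**The main technique** bounds the $d$th derivatives of a protocol's acceptance probability, taken within one class and summed over classes. Bounding each class separately is too weak. We use privacy to control $d-1$ of the derivatives, and a spectral bound across all classes to control the last. For adaptive local protocols, the spectral bound comes from adding a small Gaussian component to the hard distribution. The argument is a higher-order relative of Fisher information bounds such as those of Barnes et al. (2020).

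**Outline.** Section 2 sets up the problem and our summary. Section 3 gives the protocols, Section 4 the lower bounds, and Section 5 the consequences for standard metrics. All proofs are in Appendix A.

## 2 Background, Notation and Assumptions

### 2.1 Multi-class evaluation metrics

Each of $M$ clients holds an independent example $x=(c,i)\in[k]\times[m]$ from a distribution $P$. Here $c$ is a class and $i$ is one of a constant number of outcomes, such as "correct" and "wrong". The *class vector* of $c$ is
$$\theta_c=k\,\big(P(c,1),\dots,P(c,m)\big).$$

**Balanced input assumption.** Fix a compact convex set $K\subset[0,\infty)^m$ whose interior contains $\bar\theta=(1/m,\dots,1/m)$. We call $P$ *balanced* if every $\theta_c$ lies in $K$. The main example, for $\kappa>1$, is
$$K_\kappa=\{\theta\ge0:\ 1/\kappa\le\|\theta\|_1\le\kappa\}.$$
It requires class frequencies within a factor $\kappa$ of uniform and does not restrict the outcomes.

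**Definition 1.** A *profile* is a probability measure $\nu$ on $K$ with $\int\|\theta\|_1\,d\nu=1$. A *metric* is a real function $\Phi$ on profiles that is continuous under weak convergence. Its value on a balanced $P$ is $\Phi(\nu_P)$, where $\nu_P$ is the empirical distribution of $\theta_1,\dots,\theta_k$.

Every macro-average $\frac1k\sum_cg(\theta_c)$ with $g$ continuous is a metric. A protocol *estimates $\Phi$ within $\alpha$* if, for every balanced $P$, its error is at most $\alpha$ with probability at least $2/3$.

**Definition 2.** Let $\omega_d$ be half the largest value of $\Phi(\nu_1)-\Phi(\nu_0)$ over profiles whose moments of total degree at most $d$ agree.

Profiles form a compact set and are determined by their moments, so $\omega_d$ decreases to 0. If $\alpha>\omega_1$, the $m$ outcome frequencies suffice and the cost does not depend on $k$. Ordinary accuracy is such a case. Any other $\alpha>0$ outside $\{\omega_1,\omega_2,\dots\}$ satisfies $\omega_d<\alpha<\omega_{d-1}$ for exactly one $d\ge2$.

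Throughout, $0<\epsilon\le1$ and $k$ is sufficiently large. Unless stated otherwise, constants may depend on $m,K,\Phi,\alpha,d$ and on the parameter $\gamma$ below. They never depend on $k,M,\epsilon,\delta$ or the number of rounds.

### 2.2 Privacy models

All protocols may use public coins, and each client reports once. Neighboring datasets differ by replacing one example.

**Federated.** The server sees exact sums of client messages. Our lower bound even lets it see the examples.

**DistDP.** The clients form cohorts of predetermined sizes, one per round. In each round the server uses the history to choose a countable abelian group and a randomized encoder for each member of the cohort. It then sees the sum of their messages. The protocol is *$\gamma$-robustly $(\epsilon,\delta)$-private* if, for every history, the sum over any set containing at least a $\gamma$ fraction of the cohort is $(\epsilon,\delta)$-differentially private. This is the usual protection against dropouts and collusion (Balcer et al., 2021; Cheu and Ullman, 2021). The model includes robust multi-message shuffling.

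**LocalDP.** The clients report in turn. Each applies an $\epsilon$-differentially private randomizer, which the server may choose using all earlier reports.

### 2.3 Building signed class histograms

Our summary estimates a moment
$$\mu=\frac1k\sum_c\theta_{c,i_1}\cdots\theta_{c,i_j},\qquad 1\le j\le d,$$
without estimating any class. It combines the buckets of Count Sketch (Charikar et al., 2002) with correlated signs of the kind used for multi-way joins (Dobra et al., 2002).

Split the classes into $\lceil k/s\rceil$ buckets of size at most $s$, where $1\le s\le k$. Independently for each class, draw public signs $\chi_1(c),\dots,\chi_j(c)$ uniformly, subject to their product being 1. Take $j$ disjoint groups of $n$ clients.

A client in group $l$ who holds $(c,i_l)$ adds $\chi_l(c)$ to the bucket of $c$ in that group's histogram. The other members add zero. After any privacy noise and scaling by $k/n$, the histogram is an unbiased estimate $\hat A_l$ of the vector with entries
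$$A_{l,b}=\sum_{c\in b}\chi_l(c)\,\theta_{c,i_l}.$$
The server outputs $\hat\mu=\frac1k\sum_b\prod_l\hat A_{l,b}$.

**Lemma 1.** *Suppose that, given the signs, the errors $\hat A_l-A_l$ are independent, centered, and have covariance at most $NI$. Then $\mathsf E\hat\mu=\mu$ and*
$$\operatorname{Var}\hat\mu=O\!\left(\frac{(s+N)^d}{ks}\right).$$

### 2.4 Summary of our results

Table 1 lists the bounds. The general row is the main result. The last three rows specialize it to macro-recall with $\kappa=2$.

**Table 1.** Numbers of clients, under the conditions of Theorems 2, 4, 5 and 7. The LocalDP lower bounds are smaller by a factor $(\log k)^{1/(d-1)}$.

| | Federated | DistDP | LocalDP |
|---|---|---|---|
| Baseline: estimate every class | $k$ | $k/\epsilon$ | $k^2/\epsilon^2$ |
| Any metric, $\omega_d<\alpha<\omega_{d-1}$ | $k^{1-1/d}$ | $(k/\epsilon)^{1-1/(2d-1)}$ | $k^{2-1/(d-1)}/\epsilon^2$ |
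| Macro-recall, $\alpha=0.2$ | $k^{1/2}$ | $(k/\epsilon)^{2/3}$ | $k/\epsilon^2$ |
| Macro-recall, $\alpha=0.05$ | $k^{2/3}$ | $(k/\epsilon)^{4/5}$ | $k^{3/2}/\epsilon^2$ |
| Macro-recall, $\alpha=0.01$ | $k^{4/5}$ | $(k/\epsilon)^{8/9}$ | $k^{7/4}/\epsilon^2$ |

## 3 Federated Computation of Multi-Class Metrics

The server estimates all moments of degree at most $d$. It then reports the midpoint of the values of $\Phi$ that are consistent with these estimates.

**Theorem 2.** *Let $d\ge2$ and $\alpha>\omega_d$. One round suffices to estimate $\Phi$ within $\alpha$, with success probability $9/10$, using:*

- *$O(k^{1-1/d})$ clients in the Federated model;*
- *$O((k/\epsilon)^{1-1/(2d-1)})$ clients under DistDP, with $\delta=0$ and any fixed $\gamma\in(0,1]$, provided $\epsilon\ge k^{-1/(2d)}$;*
- *$O(k^{2-1/(d-1)}/\epsilon^2)$ clients under LocalDP.*

Only the noise and the bucket size differ between the models. Merging classes reduces the number of noisy counters, but the merged classes interfere with each other. We merge until privacy noise no longer dominates the other errors in a bucket.

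## 4 Lower Bounds on the Number of Clients

In this section $d\ge2$ and $\alpha<\omega_{d-1}$.

### 4.1 From matching moments to derivatives

Let $U$ be uniform on $[k]\times[m]$. For any $\theta\in(\mathbb R^m)^k$, define
$$P_\theta=\frac\theta k+\Big(1-\frac1k\sum_x\theta_x\Big)U .$$
The second term makes the total mass 1. Given a direction $e\in\mathbb R^m$ with $\|e\|_1=1$, write $D_c$ for the derivative along $e$ in the coordinates of class $c$.

The next lemma supplies a set $K'\subset K$. Call $\eta\in(K')^k$ *regular* if $|1-\frac1k\sum_x\eta_x|\le2k^{-1/4}$. For a function $F$ that is smooth near every regular point, let
$$\mathcal D(F)=\sup_{\|e\|_1=1}\ \sup_{\eta\text{ regular}}\ \sum_c|D_c^dF(\eta)|.$$

**Lemma 3.** *There are constants $c_0>0$ and $t_*$, a compact convex set $K'$ at $\ell_\infty$ distance at least $2c_0$ from the complement of $K$, and profiles $\nu_0,\nu_1$ on $K'$ with the following properties.*

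*(a) Let $\eta\sim\nu_b^{\otimes k}$ and $\theta=\eta+\sigma G$, where $G$ is standard Gaussian and $0\le\sigma\le c_0/(2\sqrt{\ln k})$. With probability $1-o(1)$, $P_\theta$ is a balanced distribution whose metric is below $t_*-\alpha$ if $b=0$, and above $t_*+\alpha$ if $b=1$.*

*(b) Every measurable $F$ with values in $[0,1]$ that is smooth near regular points satisfies*
$$\big|\mathsf E_{\nu_1^{\otimes k}}F-\mathsf E_{\nu_0^{\otimes k}}F\big|\le C\,\mathcal D(F)+o(1).$$

An accurate protocol therefore gives a test with $\mathcal D(F)=\Omega(1)$. It remains to bound $\mathcal D$ in each model.

### 4.2 Warm-up: the Federated model

**Theorem 4.** *Estimating $\Phi$ within $\alpha$ from the raw examples requires $M=\Omega(k^{1-1/d})$.*

### 4.3 Lower bound for DistDP

**Theorem 5.** *Let $\epsilon\ge k^{-1/(2d)}$, $\delta\le k^{-1/2}$ and $\gamma\le1/(2d)$. A $\gamma$-robustly $(\epsilon,\delta)$-private protocol that estimates $\Phi$ within $\alpha$, in any number of rounds, requires*
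$$M=\Omega\big((k/\epsilon)^{1-1/(2d-1)}\big).$$

The proof cuts each cohort into blocks that are private on their own, and assigns each derivative to a different block. Privacy bounds all but the latest factor by $O(\epsilon M/k)$. Sampling noise bounds the latest factor, summed over all classes, by $O(\sqrt M)$.

### 4.4 Lower bound for LocalDP

Here $M$ can be much larger than $k$, and sampling noise is too weak to play the same role. We use uncertainty about $\theta$ itself. However often a protocol measures $\eta+\sigma G$ in one direction, it learns $\eta$ in that direction only to precision $\sigma$.

**Lemma 6.** *Let $\theta=\eta+\sigma G$ with $\sigma>0$. An algorithm observes $z_t=\langle v_t,\theta\rangle+g_t$ for $t=1,\dots,T$, where the $g_t$ are independent standard Gaussians. It chooses each $v_t$ adaptively, subject to $T\|v_t\|_\infty^2\le\rho$. Let $F(\eta)$ be its acceptance probability, averaged over $G$. For every $\eta$ and every direction $e$,*
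$$\sum_c|D_c^dF(\eta)|\le\frac{d!}{\sigma}\sqrt{2^d\,k\,\rho^{d-1}}.$$

A local protocol can be simulated by such measurements with $\rho=O(M\epsilon^2/k^2)$.

**Theorem 7.** *A LocalDP protocol that estimates $\Phi$ within $\alpha$, with each client reporting once and any amount of adaptivity, requires*
$$M=\Omega\!\left(\frac{k^{2-1/(d-1)}}{\epsilon^2(\log k)^{1/(d-1)}}\right).$$

## 5 Precision, Recall, ROC AUC and Calibration Error

### 5.1 Macro-averaged precision and recall

Let the outcome record whether the prediction is correct, and write $\theta=(\theta^+,\theta^-)$. The macro-average of $\theta^+/(\theta^++\theta^-)$ is macro-recall when $c$ is the true class. It is macro-precision when $c$ is the predicted class.

**Theorem 8.** *For this metric on $K_\kappa$, with $\beta=\ln\frac{\kappa+1}{\kappa-1}$ and $d\ge1$,*
$$\frac{\kappa-1}{2(\kappa\cosh d\beta-\sinh d\beta)}\ \le\ \omega_d\ \le\ \frac1{2\cosh d\beta}.$$

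For $\kappa=2$ this says that $1/\omega_d$ lies between $3^d+3^{-d}$ and $3^d+3^{1-d}$, which gives the last rows of Table 1.

The theorem also shows when one histogram per class is hard to beat. Every $\omega_d$ is positive, and it tends to $1/2$ as $\kappa\to\infty$. So the optimal exponents approach those of the baseline as $\alpha\to0$, and also as the imbalance grows at any fixed $\alpha<1/2$. For DistDP this statement requires $\gamma\le1/(2d)$, as before.

### 5.2 ROC AUC

Now an example has a true class and one score for each class. The scores come from a fixed finite set of at least three values and need not sum to one. Macro-AUC is the average of the $k$ one-versus-rest AUCs, with ties counted as one half.

**Theorem 9.** *Suppose the class frequencies are within a factor $\kappa$ of uniform. Fix $\epsilon$, and under DistDP take $\delta=k^{-a}$ for a fixed $a\ge1/2$. Then Theorems 2, 4, 5 and 7 hold for macro-AUC, with the thresholds $\omega_d$ of macro-recall. The protocols now use two rounds.*

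### 5.3 F1 and calibration error

Macro-F1 averages $2TP_c/(2TP_c+FN_c+FP_c)$ over the classes. For top-label calibration error (Gupta and Ramdas, 2022), $c$ is the predicted class. The outcome records correctness and a confidence $\pi$ from a fixed finite subset of $(0,1)$. The metric is the macro-average of
$$\sum_\pi\big|(1-\pi)\theta^{\pi,+}-\pi\,\theta^{\pi,-}\big|.$$

**Theorem 10.** *Fix $\kappa$ and $\epsilon$. The constants in (a) and (b) do not depend on $\alpha$ or $d$.*

*(a) Suppose true and predicted class frequencies are both within a factor $\kappa$ of uniform. For macro-F1 and small $\alpha$, the bounds of Theorem 2 hold with some $d=O(\log\frac1\alpha)$, and those of Theorems 4, 5 and 7 hold with some $d=\Omega(\log\frac1\alpha)$.*

*(b) For top-label calibration error on $K_\kappa$, we have $\omega_d=\Theta(1/d)$.*

Under LocalDP, a small fixed error $\alpha$ thus costs $k^{2-\Theta(1/\log(1/\alpha))}$ clients for F1 and $k^{2-\Theta(\alpha)}$ clients for calibration error. Calibration error loses its advantage over the baseline much sooner.

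## 6 Concluding Remarks

For balanced classes and a fixed error, a multi-class classifier can be evaluated with polynomially fewer clients than its individual classes can. Signed histograms attain the optimal exponent in each model, and adaptivity does not improve it. With $m=1$, the same theorems cover the entropy and the distance to uniformity of balanced distributions.

The results are asymptotic in $k$. We have not optimized the constants, which grow with $d$ and $\kappa$, or tested the protocols experimentally. We measure calibration error but do not fit a calibration map. Three questions remain open: whether the logarithm in Theorem 7 can be removed, whether repeated reports by the same client help, and whether DistDP becomes cheaper when more than a $1/(2d)$ fraction of each cohort is honest.

## References

- J. Acharya, C. Canonne, C. Freitag, H. Tyagi. Test without trust: optimal locally private distribution testing. AISTATS, 2019.
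- J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. IEEE Trans. Inf. Theory, 2017.
- K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT, 2020.
- V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA, 2021.
- B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS, 2020.
- L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.
- J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS, 2020.
- C. Butucea, Y. Issartel. Locally differentially private estimation of functionals of discrete distributions. NeurIPS, 2021.
- T. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
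- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- G. Cormode, I. Markov. Federated calibration and evaluation of binary classifiers. arXiv:2210.12526, 2022.
- A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD, 2002.
- C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. NeurIPS, 2023.
- C. Gupta, A. Ramdas. Top-label calibration and multiclass-to-binary reductions. ICLR, 2022.
- Y. Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.
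- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- F. Stricker, J. A. Peregrina, D. Bermbach, C. Zirpins. FLAM: evaluating model performance with aggregatable measures in federated learning. arXiv:2605.07962, 2026.
- P. Valiant. Testing symmetric properties of distributions. SIAM J. Comput., 2011.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
- X. Xu, G. Cormode. Federated computation of ROC and PR curves. arXiv:2510.04979, 2025.

## A Omitted proofs

Write $\circ$ for the entrywise product. By the Schur product theorem, $X,Y\succeq0$ implies $X\circ Y\succeq0$. Hence
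$$X\preceq aI,\ \ Y\succeq0\quad\Longrightarrow\quad X\circ Y\preceq a\operatorname{diag}(Y).\tag{1}$$

### A.1 Proof of Lemma 1

For $S\subseteq[j]$, the mean of $\prod_{l\in S}\chi_l(c)$ is 1 if $S$ is $\emptyset$ or $[j]$, and 0 otherwise. Expand $\Pi_b=\prod_lA_{l,b}$ as a sum over tuples $(c_1,\dots,c_j)$ of classes in bucket $b$. Only constant tuples have nonzero mean. Since the errors are independent and centered given the signs, $\mathsf E\hat\mu=\mu$.

*Variance from the signs.* The $\Pi_b$ are independent, and they are deterministic if $j=1$. For $j\ge2$, a pair of tuples $(c_l),(c'_l)$ contributes to $\mathsf E\Pi_b^2$ in only two cases. Either $c_l=c'_l$ for all $l$, or $\{c_l,c'_l\}$ is the same two-element set for all $l$. There are at most $s^j+2^js^2$ such pairs, so $\operatorname{Var}\Pi_b=O(s^j)$.

*Variance from the errors.* Put $Z_l=\hat A_l-A_l$. Then
$$k\hat\mu-\sum_b\Pi_b=\sum_{S\ne\emptyset}\ \sum_b\prod_{l\in S}Z_{l,b}\prod_{l\notin S}A_{l,b}.$$
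Given the signs, the terms for different $S$ are centered and uncorrelated. The vector $(\prod_{l\in S}Z_{l,b})_b$ has as covariance the entrywise product of the covariances of the $Z_l$, $l\in S$. By (1), this is at most $N^{|S|}I$. The signs with $l\notin S$ are independent and uniform, so $\mathsf E\prod_{l\notin S}A_{l,b}^2=O(s^{j-|S|})$.

There are at most $2k/s$ buckets. Adding both contributions gives $\operatorname{Var}(k\hat\mu)=O((k/s)(s+N)^j)$, and $j\le d$. ∎

### A.2 Proof of Theorem 2

There is a constant $\zeta>0$ such that any two profiles whose moments up to degree $d$ differ by at most $2\zeta$ have metrics within $2\alpha$. Otherwise compactness would give a limiting pair with equal moments and gap at least $2\alpha>2\omega_d$.

The server takes all profiles whose moments are within $\zeta$ of its estimates, and outputs the midpoint of their range of $\Phi$. If every estimate is within $\zeta$, the error is at most $\alpha$.

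There are $O(1)$ moments, so each group can have $n=\Theta(M)$ clients. By Chebyshev's inequality, it suffices to make the variance in Lemma 1 a small constant. Let $M$ be $A$ times the claimed bound, for a large constant $A$. A client's vector has a diagonal second-moment matrix with entries $O(s/k)$. Sampling therefore contributes $O(ks/M)$ to $N$.

*Federated.* Take $s=1$. The variance is $O((1+k/M)^d/k)=O(A^{-d})$.

*DistDP.* Concatenate all the histograms. Replacing an example changes the result by at most 2 in $\ell_1$. As in Balle et al. (2020), each client adds to every coordinate a difference of two independent negative binomial variables. We use shape $1/(\gamma M)$ and ratio $e^{-\epsilon/2}$.

The noise of any set of at least $\gamma M$ clients is a discrete Laplace variable of scale $2/\epsilon$ plus independent noise. This gives $\gamma$-robust $(\epsilon,0)$-privacy. The total noise has variance $O(1/\epsilon^2)$ per coordinate, so
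$$N=O\big(ks/M+k^2/(M\epsilon)^2\big).$$
The assumption on $\epsilon$ gives $\epsilon^{-2}\le M\le k$ for large $k$. Take $s=\lceil k/(M\epsilon^2)\rceil$, so that $s\le k$ and $s\le2k/(M\epsilon^2)$. Then $s+N=O(ks/M)$, and the variance is
$$O\big((ks)^{d-1}/M^d\big)=O\big((k/\epsilon)^{2d-2}/M^{2d-1}\big)=O(A^{-(2d-1)}).$$

*LocalDP.* Each client adds discrete Laplace noise of scale $2/\epsilon$ to every coordinate of its own group's histogram. Then $N=O(k^2/(M\epsilon^2))$. Take $s=\lceil k^2/(M\epsilon^2)\rceil\le k$. The variance is $O(s^{d-1}/k)=O(A^{-(d-1)})$. ∎

### A.3 Proof of Lemma 3

*The two profiles.* Start with profiles whose moments agree up to degree $d-1$ and whose metrics differ by more than $2\alpha$. Push both forward by $\theta\mapsto(1-\tau)\theta+\tau\bar\theta$, for a small $\tau>0$. The results $\tilde\nu_0,\tilde\nu_1$ are profiles whose moments still agree. They lie on $K'=(1-\tau)K+\tau\bar\theta$. By convexity, $K'$ has positive distance from the complement of $K$. Call this distance $2c_0$.

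Let $\nu_*$ be the law of $\bar\theta+u(\theta-\bar\theta)$, where $\theta\sim(\tilde\nu_0+\tilde\nu_1)/2$ and $u$ is independent and uniform on $[0,1]$. This is also a profile on $K'$. Set
$$\nu_b=(1-\tau)\tilde\nu_b+\tau\nu_* .$$
For small $\tau$, continuity gives $\Phi(\nu_1)-\Phi(\nu_0)>2\alpha$. Let $t_*$ be the midpoint of these two values.

*Part (a).* We have $\Pr[\sigma\|G\|_\infty>c_0]\le2m/k$, and $\frac1k\sum_x\theta_x\to1$ in probability. The class vectors of $P_\theta$ are
$$\eta_c+\sigma G_c+\Big(1-\frac1k\sum_x\theta_x\Big)\bar\theta,$$
so they all lie in $K$ with probability $1-o(1)$. Since $\sigma\to0$, their empirical distribution converges weakly in probability to $\nu_b$. Continuity of $\Phi$ proves (a).

*Part (b).* Choose a finite set $\mathcal E$ of directions whose $d$th tensor powers span the symmetric tensors. Expand a function $h$, smooth near $K'$, around $\bar\theta$ with the integral remainder of order $d$. The Taylor polynomial has the same mean under $\tilde\nu_0$ and $\tilde\nu_1$. The remainder gives
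$$\Big|\int h\,d(\nu_1-\nu_0)\Big|\le C\sum_{e\in\mathcal E}\int|\partial_e^dh|\,d\nu_*\le\frac C\tau\sum_{e\in\mathcal E}\int|\partial_e^dh|\,d\nu_t\tag{2}$$
for every $\nu_t=(1-t)\nu_0+t\nu_1$ with $t\in[0,1]$, because $\nu_t\ge\tau\nu_*$. Next,
$$\frac d{dt}\,\mathsf E_{\nu_t^{\otimes k}}F=\sum_c\mathsf E_{\eta_{-c}}\int F(\eta_{-c},\cdot)\,d(\nu_1-\nu_0).$$

Call $\eta_{-c}$ *typical* if $|1-\frac1k\sum_{c'\ne c}\|\eta_{c'}\|_1|\le k^{-1/4}$. By Hoeffding's inequality, atypical values contribute at most $ke^{-\Omega(\sqrt k)}$ in total. If $\eta_{-c}$ is typical, every choice of $\eta_c\in K'$ makes $\eta$ regular, and (2) applies. The derivative is therefore at most
$$\frac C\tau\sum_{e\in\mathcal E}\mathsf E_{\nu_t^{\otimes k}}\Big[\mathbf 1[\eta\text{ regular}]\sum_c|D_c^dF(\eta)|\Big]+o(1)$$
in absolute value. Integrating over $t$ proves (b). ∎

### A.4 Proof of Theorem 4

We first record facts that Theorem 5 also uses. Let $f$ indicate that the estimate exceeds $t_*$. Put $F(\eta)=\mathsf E_{P_\eta}f$ when $P_\eta$ is a distribution, and $F(\eta)=0$ otherwise. At a regular $\eta$, every cell has $P_\eta(x)\ge c_0/k$, and $F$ is a polynomial nearby. Lemma 3 with $\sigma=0$ gives $\mathcal D(F)=\Omega(1)$.

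To bound $\mathcal D(F)$, we may fix the public coins and the server's coins, by the triangle inequality. Also fix a direction and a regular $\eta$, and write $P=P_\eta$. Choose $w\in\{\pm1\}^k$ with $w_cD_c^dF=|D_c^dF|$.

Let $\psi_c=(D_cP)/P$. For $u\in\mathbb R^k$, the vector $k\sum_cu_cD_cP$ equals $u\otimes e$ with its average entry subtracted. Its Euclidean norm is thus at most $\|u\|_2$. Hence
$$\mathsf E\psi=0,\qquad\Sigma:=\mathsf E\,\psi\psi^{\top}\preceq\frac{I}{c_0k},\qquad\|D_cP\|_1\le\frac2k.\tag{3}$$

With access to the raw examples,
$$D_c^dF=d!\ \mathsf E\Big[f\sum_{|S|=d}\prod_{i\in S}\psi_c(x_i)\Big],$$
where $S$ ranges over sets of clients. The products for different $S$ are orthogonal. By Cauchy–Schwarz and (1),
$$\Big(\sum_cw_cD_c^dF\Big)^2\le d!^2\binom Md\,w^{\top}\Sigma^{\circ d}w=O\big(k(M/k)^d\big).$$
Thus $k(M/k)^d=\Omega(1)$. ∎

### A.5 Proof of Theorem 5

The claimed bound is at most $k$, so assume $M\le k$. Note that $\delta\le\epsilon$. Keep the notation of Section A.4.

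*Blocks.* Split each cohort, of size $n$ say, uniformly at random into $\min(n,d)$ blocks of nearly equal size. Each block has at least $n/(2d)$ members, so its sum is private.

Number all blocks in time order. Let $n_b$ be the size of block $b$ and $W_b$ the sum of its messages. The server's view is a function of the $W_b$. Their joint mass function is $\prod_bq_b(W_b\mid W_{<b})$, and $q_b$ depends only on the input distributions of clients in block $b$. Define $\phi_{b,c}=(D_cq_b)/q_b$. Since $P$ has full support, $D_cq_b$ vanishes wherever $q_b$ does.

*One derivative per block.* Give each client its own copy of $\eta$. Then $F$ is affine in each copy. So $D_c^dF$ is $d!$ times the sum, over sets of $d$ clients, of the mixed derivative in those clients' copies.

Any $j\le d$ given members of a cohort land in its first $j$ blocks, in order, with probability at least $(2d)^{-j}$. A set of $d$ clients therefore lands in distinct blocks with probability at least $(2d)^{-d}$. This probability depends only on how many of them belong to each cohort. Weighting by its reciprocal gives
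$$D_c^dF=d!\ \mathsf E_{\rm split}\sum_{|S|=d}a_S\ \mathsf E\Big[f\prod_{b\in S}\phi_{b,c}\Big],\tag{4}$$
where $S$ now ranges over sets of blocks and the $a_S\in[1,(2d)^d]$ are deterministic. Fix the split from now on.

*Two bounds on a block.* Condition on $W_{<b}$. For a client $i$ in block $b$, let
$$r_{i,x}=\frac{q_b(W_b\mid x_i=x)}{q_b(W_b)}.$$
Then
$$\phi_{b,c}=\sum_{i\in b}\sum_xD_cP(x)\,r_{i,x}=\mathsf E\Big[\sum_{i\in b}\psi_c(x_i)\ \Big|\ W_b\Big].$$
By (3) and Jensen's inequality, $\phi_b$ is centered and
$$\mathsf E\langle u,\phi_b\rangle^2\le\frac{n_b\|u\|_2^2}{c_0k}\qquad\text{for all }u\in\mathbb R^k.\tag{5}$$

Averaging the privacy inequalities for the block over the inputs gives $\mathsf E(r_{i,x}-e^\epsilon)_+\le\delta$ and $\mathsf E(e^{-\epsilon}-r_{i,x})_+\le\delta$. Define $\bar\phi_{b,c}$ like $\phi_{b,c}$, but with each $r_{i,x}$ clipped to $[e^{-\epsilon},e^\epsilon]$. Since $\sum_xD_cP(x)=0$ and $\|D_cP\|_1\le2/k$,
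$$|\bar\phi_{b,c}|\le\frac{4\epsilon n_b}k,\qquad\mathsf E|\phi_{b,c}-\bar\phi_{b,c}|\le\frac{4\delta n_b}k.\tag{6}$$

*Combining them.* In each product in (4), replace $\phi$ by $\bar\phi$ in every factor except the latest, one factor at a time. The bounds (6) hold given any past, so they multiply. Each product changes in $L^1$ by $O(\delta\epsilon^{d-1}\prod_{b\in S}(n_b/k))$. Summed over $S$ and $c$, the change is $O(M\delta\,(\epsilon M/k)^{d-1})$.

Multiply the modified products by $w_ca_S$, sum over $c$ and $S$, and group by the latest block. The result has the form $\sum_b\langle u_b,\phi_b\rangle$. Here $u_b$ is determined by $W_{<b}$, and $\|u_b\|_\infty=O((\epsilon M/k)^{d-1})$ by (6). This is a sum of martingale differences. By (5), its second moment is $O(M(\epsilon M/k)^{2d-2})$.

Since $0\le f\le1$,
$$\sum_c|D_c^dF|=O\Big(\big(\sqrt M+M\delta\big)(\epsilon M/k)^{d-1}\Big).$$
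Finally, $M\delta\le\sqrt M$ and $\mathcal D(F)=\Omega(1)$. Hence $M^{2d-1}=\Omega((k/\epsilon)^{2d-2})$. ∎

### A.6 Proof of Lemma 6

Fix the algorithm's coins. Then $v_t$ is a function of $z_{<t}$, and acceptance is a function $f(z)\in\{0,1\}$. Let $V=V(z)$ be the matrix with rows $v_t$, and let $\varphi$ be the standard normal density.

*Integrating out $G$.* The density of $z$ is
$$p_\eta(z)=\mathsf E_G\prod_t\varphi\big(z_t-\langle v_t,\eta+\sigma G\rangle\big).$$
For fixed $z$, the matrix $V$ is constant in this integral. So $p_\eta(z)$ equals the density of $\mathcal N(V\eta,\,I+\sigma^2VV^{\top})$ at $z$.

Take the Cholesky factorization $I+\sigma^2VV^{\top}=\Gamma\Gamma^{\top}$, and put $\xi=\Gamma^{-1}(z-V\eta)$. Then
$$p_\eta(z)=\prod_t\frac{\varphi(\xi_t)}{\Gamma_{tt}}.$$
The first $t$ rows of $\Gamma$ and $\Gamma^{-1}$ depend only on $v_1,\dots,v_t$. Thus $\Gamma_{tt}$ is a function of $z_{<t}$, and $\xi_t$ is $z_t/\Gamma_{tt}$ plus a function of $z_{<t}$. It follows that under $p_\eta$, each $\xi_t$ is standard Gaussian given $z_{<t}$.

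Let $L$ be the $km\times k$ matrix with $Lu=u\otimes e$, so $\|L\|\le1$. Let $b_t\in\mathbb R^k$ be row $t$ of $\Gamma^{-1}VL$, which is a function of $z_{<t}$. Set
$$J=\sum_tb_tb_t^{\top}=L^{\top}V^{\top}(I+\sigma^2VV^{\top})^{-1}VL .$$
For every $z$, we have $J\preceq\sigma^{-2}I$ and $J_{cc}\le\sum_t(VL)_{tc}^2\le\rho$. For $i\ge1$, these imply
$$\sum_t(b_tb_t^{\top})^{\circ i}\ \preceq\ J^{\circ i}\ \preceq\ \sigma^{-2}\rho^{i-1}I.\tag{7}$$
The first inequality holds because every cross term in the expansion of $J^{\circ i}$ is positive semidefinite. The second follows from (1).

*Derivatives as martingales.* Moving $\eta_c$ by $ue$ multiplies the density by
$$\prod_t\exp\big(u\,b_{t,c}\,\xi_t-u^2b_{t,c}^2/2\big).$$
Let $H^{(j)}_{t,c}$ be the coefficient of $u^j$ in the product of the first $t$ factors. The $b_t$ are bounded, so we may differentiate under the integral:
$$D_c^dF=d!\ \mathsf E\big[f\,H^{(d)}_{T,c}\big].$$
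The generating function of the Hermite polynomials gives
$$H_t^{(j)}=H^{(j)}_{t-1}+\sum_{i=1}^j\frac{\mathrm{He}_i(\xi_t)}{i!}\ b_t^{\circ i}\circ H_{t-1}^{(j-i)} .$$
Given the past, the $\mathrm{He}_i(\xi_t)$ are centered and orthogonal, with variance $i!$. So each $H^{(j)}$ is a martingale, and for any fixed $w\in\mathbb R^k$ and $j\ge1$,
$$\mathsf E\langle w,H_T^{(j)}\rangle^2=\sum_{i=1}^j\frac1{i!}\sum_t\mathsf E\big\langle b_t^{\circ i},\ w\circ H_{t-1}^{(j-i)}\big\rangle^2 .$$

The vector $b_t$ is known at time $t-1$. By Jensen's inequality, replacing $H_{t-1}$ with $H_T$ can only increase each term. We can then sum over $t$ inside the expectation and use the first inequality of (7):
$$\mathsf E\langle w,H_T^{(j)}\rangle^2\le\sum_{i=1}^j\frac1{i!}\,\mathsf E\Big[(w\circ H_T^{(j-i)})^{\top}J^{\circ i}\,(w\circ H_T^{(j-i)})\Big].\tag{8}$$

First take $w$ to be a coordinate vector. Since $H^{(0)}\equiv1$ and $\sum_{i\ge1}2^{-i}/i!<1$, induction on $j$ gives $\mathsf E(H_{T,c}^{(j)})^2\le(2\rho)^j$.

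Now take $w$ to be the vector of signs of the $D_c^dF$. By (8) and the second inequality of (7),
$$\mathsf E\langle w,H_T^{(d)}\rangle^2\le\sum_{i=1}^d\frac{\rho^{i-1}}{i!\,\sigma^2}\,k\,(2\rho)^{d-i}\le\frac{2^dk\rho^{d-1}}{\sigma^2}.$$
Cauchy–Schwarz completes the proof. ∎

### A.7 Proof of Theorem 7

We use the following theorem of Nacu and Peres (2005). Let $\mathcal I\subset(0,1)$ be a closed interval and let $h:\mathcal I\to(0,1)$ be real analytic. Then independent tosses of a coin with unknown bias $p\in\mathcal I$ can produce a toss with bias exactly $h(p)$, and the number of tosses has an exponential tail.

The expected number of tosses is bounded uniformly on $\mathcal I$. Indeed, likelihood ratios extend an exponential tail at one $p$ to a neighborhood of $p$, and $\mathcal I$ is compact.

*Simulating a report.* We use rejection sampling, as in Kasiviswanathan et al. (2011). Let $R$ be the next client's randomizer, and let $Q$ be its output law on input distribution $U$. Put
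$$a_y(x)=\frac{dR(\cdot\mid x)}{dQ}(y)-1 .$$
Then $\|a_y\|_\infty\le2\epsilon$ and $\sum_xa_y(x)=0$. When $P_\theta$ is a distribution, the report has density $1+\mu_y$ with respect to $Q$, where
$$\mu_y=\langle a_y/k,\ \theta\rangle\in[e^{-1}-1,\ e-1].$$

Draw $y\sim Q$ and accept it with probability $(1+\mu_y)/4$. Repeat until some $y$ is accepted. This produces the exact law of the report after 4 trials on average.

To toss the acceptance coin, make Gaussian measurements with $v_t=a_y/k$. Each is positive with probability $\Psi(\mu_y)$, where $\Psi$ is the normal distribution function. Apply the Nacu–Peres theorem to $h(p)=(1+\Psi^{-1}(p))/4$. We make at least one measurement in every trial.

*Simulating the protocol.* All $M$ reports take at most $C_1M$ measurements in expectation, for an absolute constant $C_1$. The simulator accepts if the protocol's estimate exceeds $t_*$. It rejects if it has not finished after $T=\lceil100C_1M\rceil$ measurements, and it pads with $v_t=0$ if it finishes early.

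This algorithm is defined for every $\theta$. When $P_\theta$ is a distribution, Markov's inequality shows that its acceptance probability is within $0.01$ of the protocol's.

*Conclusion.* Take $\theta=\eta+\sigma G$ with $\sigma=c_0/(2\sqrt{\ln k})$, and let $F(\eta)$ be the simulator's acceptance probability. By Lemma 3(a), its means under $\nu_0^{\otimes k}$ and $\nu_1^{\otimes k}$ differ by at least $1/3-0.02-o(1)$. Lemma 3(b) gives $\mathcal D(F)=\Omega(1)$.

Lemma 6 applies with $\rho=4T\epsilon^2/k^2=O(M\epsilon^2/k^2)$. Hence $k\rho^{d-1}\ln k=\Omega(1)$, which rearranges to the claim. ∎

### A.8 Proof of Theorem 8

Put $p=\theta^++\theta^-$ and $y=\theta^+-\theta^-$. The per-class metric is $\frac12+\frac y{2p}$, and $|y|\le p$. The map $p\mapsto\cosh\beta-p\sinh\beta$ sends $[1/\kappa,\kappa]$ onto $[-1,1]$.

*Upper bound.* With $T_d$ the Chebyshev polynomial, let
$$q(p)=\frac{T_d(\cosh\beta-p\sinh\beta)}{\cosh d\beta}.$$
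Since $q(0)=1$, the function $\frac12+\frac{y(1-q(p))}{2p}$ is a polynomial of degree $d$. It is within $1/(2\cosh d\beta)$ of the per-class metric on $K_\kappa$, which bounds $\omega_d$.

*Lower bound.* For $j=0,\dots,2d-1$, let $p_j=(\cosh\beta-\cos(\pi j/d))/\sinh\beta$. The expansion of the Poisson kernel gives
$$\frac1{p_j}=\sum_{n\in\mathbb Z}e^{-|n|\beta}\,e^{\mathrm in\pi j/d}.$$
Writing $\langle\cdot\rangle$ for the average over $j$, we obtain
$$\langle1/p_j\rangle=\coth d\beta,\qquad\langle(-1)^j/p_j\rangle=\frac1{\sinh d\beta}.$$
Also $\langle(-1)^jp_j^{\,l}\rangle=0$ for $0\le l<d$, because $p_j^{\,l}$ is a trigonometric polynomial of degree $l$ in $\pi j/d$.

Draw $j$ with probability proportional to $1/p_j$, and set $(p,y)=(p_j,\pm(-1)^jp_j)$. The two choices of sign give two measures. A monomial $p^ay^b$ of degree at most $d$ has the same mean under both when $b$ is even, and has mean zero when $b$ is odd. The per-class metric has means $\frac12\pm\frac1{2\cosh d\beta}$, and $p$ has mean $\tanh d\beta$.

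To obtain profiles, give each measure weight $(\kappa-1)/(\kappa-\tanh d\beta)$ and put the remaining mass on a common point with $p=\kappa$. The mean of $p$ becomes 1, and half the gap equals the stated lower bound. ∎

### A.9 Proof of Theorem 9

*Lower bounds.* A client holding $(c,\pm)$ can form a scored example with true class $c$. It gives class $c$ the highest score if the outcome is $+$, and the lowest otherwise. It gives all other classes a fixed intermediate score. The AUC of each class then equals its recall, so a protocol for macro-AUC estimates macro-recall.

*Upper bounds.* Let $S_c$ be a random example's score for class $c$, and put $R_c(t)=\Pr[S_c<t]+\frac12\Pr[S_c=t]$. Conditioning on the true class not being $c$ changes $R_c$ by at most $\kappa/k$. So the AUC of class $c$ is within $\kappa/k$ of $\mathsf E[R_c(S_c)\mid\text{true class }c]$.

The first round computes estimates $\hat R_c\in[0,1]$ with $\mathsf E\max_t|\hat R_c(t)-R_c(t)|\le\zeta$ for every $c$, where $\zeta$ is a small constant.

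- In the Federated model, $O(1)$ clients suffice.
- Under LocalDP, assign $O(1/\epsilon^2)$ clients to each class.
- Under DistDP, each client contributes to all $k$ score histograms. Each histogram uses the noise of Section A.2 with privacy parameter $\Theta(\epsilon/\sqrt{k\ln(1/\delta)})$. Advanced composition (Dwork and Roth, 2014) gives $(\epsilon,\delta)$-privacy, and $O(\sqrt{k\ln(1/\delta)}/\epsilon)$ clients suffice.

All three costs are within the bounds of Theorem 2, because $d\ge2$.

In the second round, a fresh client of true class $c$ takes outcome $+$ with probability $\hat R_c(S_c)$. By Markov's inequality, with probability $9/10$ the macro-recall of these outcomes is within $10\zeta+\kappa/k$ of macro-AUC. Estimate it by Theorem 2 with error $(\alpha+\omega_d)/2$, and take $\zeta$ small enough. ∎

### A.10 Proof of Theorem 10

*(a), upper bounds.* Each client picks its true or its predicted class at random, and records whether the two agree. The class vector is $k\,(TP_c,\ (FN_c+FP_c)/2)$, where the counts are taken as probabilities. It lies in $K_\kappa$, and the macro-recall of these records equals macro-F1. Theorem 8 gives $\omega_d<\alpha$ for some $d=O(\log\frac1\alpha)$.

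*(a), lower bounds.* Take $K=[\frac12-\zeta,\frac12+\zeta]^2$ with $\zeta=(1-1/\kappa)/2$. A client holding $(c,+)$ has true and predicted class $c$. A client holding $(c,-)$ has true class $c$ and predicts a uniformly random other class. Both sets of class frequencies are then within a factor $\kappa$ of uniform. Macro-F1 equals $\Phi(\nu_P)+O(1/k)$, where
$$\Phi(\nu)=\int\frac{2\theta^+}{2\theta^++\theta^-+\int\theta^-d\nu}\,d\nu .$$

Set $\theta^+=\frac12$ and $\theta^-=\frac12+\zeta\big(\frac{2j}{d+1}-1\big)$. Draw $j$ from $\mathrm{Bin}(d+1,\frac12)$, conditioned to be even for one measure and odd for the other. For $d\ge1$, these are profiles whose moments agree up to degree $d$.

Their gap in $\Phi$ is $2^{-d}$ times the $(d+1)$st finite difference of $1/(\frac32+\theta^-)$ with step $2\zeta/(d+1)$. Its absolute value is at least
$$2^{-d}\Big(\frac{2\zeta}{d+1}\Big)^{d+1}\frac{(d+1)!}{(5/2)^{d+2}}=e^{-O(d)}.$$
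So $2\alpha<\omega_{d-1}$ for some $d=\Omega(\log\frac1\alpha)$. Apply the lower bounds with error $2\alpha$.

*(b)* Let $E_d$ be the best uniform error in approximating $|t|$ on $[-1,1]$ by polynomials of degree $d$. Bernstein's theorem gives $E_d=\Theta(1/d)$. For even $d$, there are two distributions on $[-1,1]$ whose moments agree up to degree $d$ and whose means of $|t|$ differ by $2E_d$ (see Cai and Low, 2011).

Approximating each absolute value in the metric gives $\omega_d=O(1/d)$. For the converse, fix one confidence $\pi$ and let $\zeta=\min(\pi,1-\pi)$. Set $\theta^{\pi,+}=\pi+\zeta t$ and $\theta^{\pi,-}=1-\pi-\zeta t$, with all other coordinates zero. Then $\|\theta\|_1=1$ and the per-class metric is $\zeta|t|$. Hence $\omega_d\ge\zeta E_d$ for even $d$, and monotonicity of $\omega_d$ covers odd $d$. ∎
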